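# The Price of Unknown Smoothness in Semi-parametric Dynamic Pricing with Sales-Dependent Features

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study contextual pricing in the semi-parametric model of Fan, Guo and Yu. The market value is linear in observed features plus noise with an unknown c.d.f. $F$, the virtual valuation is increasing, and only the sale indicator is observed. When the smoothness $m\ge2$ of $F$ is known, the optimal regret has order $T^{\frac{2m-1}{4m-3}}$. We determine what is achievable when $m$ is unknown and past sales can move the mean valuation by at most $A$ from an exogenous path. A policy with regret at most $R$ under one fixed super smooth noise law must, under some $m$-smooth law, have regret of order at least
$$
T^{\frac{2m-1}{4m-3}}+T\min\Big\{R^{-\frac{3m-3}{3m-2}},\ (A^2/R)^{\frac{m-1}{m}}\Big\}.
$$
For each $R\ge\sqrt T$ and fixed dimension, one policy attains $R$ plus this bound, up to logarithms, for all $m$ and $A$ at once. With unrestricted features, the known-smoothness rates are therefore simultaneously attainable on $[m_1,m_2]$ if and only if $m_2\le 3m_1-3/2$. With $A=T^{-\eta}$, they are simultaneously attainable for all $m$ if and only if $\eta\ge 3/20$.

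## 1 Introduction

A seller who learns demand while selling must decide how much revenue to spend on experiments. With a non-parametric demand curve, the right amount depends on the smoothness of the curve, which the seller rarely knows.

Fan, Guo and Yu (2024), henceforth FGY, consider market values
$$
v_t=\theta_0^\top\tilde x_t+z_t,\qquad \tilde x_t=(x_t^\top,1)^\top,\qquad z_t\sim F,
$$
with $\theta_0$ and $F$ unknown. Their policy has regret $\tilde O_d(T^{\frac{2m+1}{4m-1}})$ for $m$-smooth $F$ and $\tilde O_d(\sqrt T)$ for super smooth $F$, under independent or mixing features. It takes $m$ as an input. They suggest choosing $m$ by cross-validation, without a regret guarantee. They also discuss adversarial features, such as those of returning buyers.

This paper determines how far these two extensions can be carried together. Each alone leaves the optimal regret exponent unchanged. Together they have a polynomial cost, which we compute as a function of how strongly the features respond to sales.

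For example, consider the policies that keep regret $\tilde O(\sqrt T)$ for super smooth noise, and let past sales move the mean valuation by at most $T^{-\eta}$. Their best regret exponent for twice differentiable noise is
$$
\tfrac58\quad(\eta\le\tfrac18),\qquad \tfrac34-\eta\quad(\tfrac18\le\eta\le\tfrac3{20}),\qquad \tfrac35\quad(\eta\ge\tfrac3{20}).
$$

### 1.1 Related Literature

**Dynamic pricing.** Javanmard and Nazerzadeh (2019) study linear valuations with known or parametric noise. For unknown Lipschitz $F$, Tullii et al. (2024) obtain regret $\tilde O_d(T^{2/3})$. For twice smooth $F$ and strongly unimodal revenue, Wang and Chen (2025) obtain the rate $T^{3/5}$.

The closest result is that of Y. Fan et al. (2026). Under strong unimodality and exogenous features, they show that the minimax rate for known $m$ is $T^{\frac{2m-1}{4m-3}}$. Chai et al. (2026) obtain $T^{\max\{1/2,\,3/(2m+1)\}}$ for i.i.d. features satisfying a density condition. Gong et al. (2026) obtain $T^{\frac{m+1}{2m+1}}$ without a shape restriction. These policies are tuned to a given smoothness.

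**Adaptation to smoothness.** Adaptation at no cost is generally impossible in continuum-armed and contextual bandits (Locatelli and Carpentier, 2018; Gur et al., 2022). Hadiji (2019) finds the attainable rate profiles for continuum-armed bandits. Ye and Jiang (2024) prove an impossibility result for pricing without features, restore adaptation under self-similarity, and note that no guarantee was known in the model of FGY. Marinov and Zimmert (2021) give Pareto frontiers for model selection, including lower bounds that use adaptive adversaries. None of these lower bounds concerns our model with an increasing virtual valuation. A bounded window of adaptation is familiar from confidence sets (Robins and van der Vaart, 2006).

**Methods we borrow.** Estimating $\theta_0$ from uniform prices follows FGY, and doing so only for uncertain features follows Tullii et al. (2024). Testing can be cheaper than estimation (Ingster and Suslina, 2003), which Foster et al. (2019) exploit for model selection in bandits. Keeping or dropping a whole resolution level is a form of block thresholding (Hall et al., 1998). Our audits of random length are modeled on the checks of Auer et al. (2019). Our running test correlates observations with forecasts, as in testing by betting (Shekhar and Ramdas, 2024), with a step size similar to that of Jin et al. (2018).

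### 1.2 Our Contributions

First, we prove the lower bound in the abstract (Theorem 4.2). Its first term is the rate of Y. Fan et al. (2026), and its second term is new. The seller chooses her prices, so she can inspect any part of $F$. Our construction steers each feature to a place where the posterior mean of the perturbation nearly vanishes. The evidence obtainable at any price is then small compared with the revenue lost at that price.

Second, we give a matching policy that knows neither $m$ nor $A$ (Theorem 4.1). The two theorems identify all attainable profiles of regret exponents (Corollary 4.1).

Third, we show that policies that learn only from uniform prices cannot attain the FGY rates at two different values of $m$ (Proposition 4.1). This class includes the cross-validated policy of FGY.

| | Tuned to $m$ | Features | Regret exponent |
|---|---|---|---|
| FGY | yes | i.i.d. or mixing | $\frac{2m+1}{4m-1}$ |
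| Y. Fan et al. (2026) | yes | exogenous | $\frac{2m-1}{4m-3}$ |
| This paper, $R=\sqrt T$ | no | $A\le T^{-3/20}$ | $\frac{2m-1}{4m-3}$ |
| This paper, $R=\sqrt T$ | no | unrestricted | $\frac{3m-1}{6m-4}$ |

*Table 1. The last exponent is below the first for every $m\ge2$. It is optimal among policies with regret $\tilde O(\sqrt T)$ for super smooth noise.*

### 1.3 Notation

Positive constants $c,C$ may change between lines. They may depend on $m$ and the constants in §2, but not on $T,R,A,d$. The symbol $\tilde O$ hides such constants and powers of $\log T$, and $\tilde O_d$ also hides dependence on $d$. We write $\|\cdot\|_I$ for the supremum norm on $I$, $\|x\|_V^2=x^\top Vx$, and $\mathrm{clip}$ for projection onto $[0,1]$.

### 1.4 Roadmap

The model is in §2 and the policy in §3. The bounds are stated in §4 and discussed in §5. The appendices contain the proofs.

## 2 Problem Setting

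We scale prices to $[0,1]$. In round $t\le T$ the seller sees $x_t\in\mathbb R^d$, posts $p_t$, and observes $y_t=\mathbf 1\{u_t+z_t\ge p_t\}$, where $u_t=\theta_0^\top\tilde x_t$. The $z_t$ are i.i.d. with c.d.f. $F$. Write $S=1-F$ and $f=F'$.

**Assumption 2.1.** We have $\|\tilde x_t\|_2\le C_x$, $\|\theta_0\|_2\le C_\theta$ and $u_t\in\mathcal U:=[\delta_z+\delta_v,\,1-\delta_z-\delta_v]$, where $\delta_z,\delta_v>0$ and $\delta_z+\delta_v<1/2$.

**Assumption 2.2.** The noise has mean zero and support $[-\delta_z,\delta_z]$. Moreover $F\in C^2(\mathbb R)$ and $|f|,|f'|\le L$. On $(-\delta_z,\delta_z)$ we have $f>0$ and $\phi'\ge c_\phi>0$, where $\phi(w)=w-S(w)/f(w)$.

The condition on $\phi$ is Assumption 2.1 of FGY. Among the laws satisfying Assumption 2.2, we define two kinds of classes.

- For real $m\ge2$ and $k=\lceil m\rceil-1$, the class $\mathcal F_m$ requires $|F^{(k)}(w)-F^{(k)}(w')|\le L_m|w-w'|^{m-k}$ on $\mathbb R$.
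- The super smooth class $\mathcal F_\infty$ requires $|\int f(w)e^{isw}dw|\le D_\phi e^{-d_\phi|s|^\alpha}$ for all $s$, where $D_\phi,d_\phi,\alpha>0$.

**Definition 2.1.** A *feature mechanism* gives $x_t$ as a function of $(p_s,y_s)_{s<t}$ and a random element $\omega$. The element $\omega$, the noise sequence and the seller's random numbers are independent. The mechanism has *amplitude* at most $A\in[0,1]$ if there are numbers $u_t^\circ(\omega)\in[0,1]$ such that $|u_t-u_t^\circ|\le A$ along every history.

Exogenous features have $A=0$, whatever their serial dependence. The value $A=1$ imposes no restriction. Intermediate values describe, for example, a platform that slightly adjusts which products it displays in response to sales.

With $\mathrm{rev}_u(p)=pS(p-u)$, the regret along the realized features is
$$
\mathbb E\sum_{t=1}^T\Big[\max_p\mathrm{rev}_{u_t}(p)-\mathrm{rev}_{u_t}(p_t)\Big].
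$$
For a policy $\pi$, let $\mathcal R_\pi(\mathcal F,A)$ be its supremum over $F\in\mathcal F$, over $\theta_0$, and over mechanisms of amplitude at most $A$.

**Lemma 2.1.** Let $u\in\mathcal U$ and $c_0=\delta_v\min\{1,c_\phi\}/8$. The unique optimal price is $p^*=u+\phi^{-1}(-u)\in[\delta_v,1)$. It is Lipschitz in $u$, and $S(p^*-u)\ge\delta_v$. For all $p\in[0,1]$:

(a) $|\mathrm{rev}_u''(p)|\le3L$ and $\frac{c_0}2(p-p^*)^2\le\mathrm{rev}_u(p^*)-\mathrm{rev}_u(p)\le\frac{3L}2(p-p^*)^2$.

(b) If $S(p-u)\ge\delta_v/4$, then $\mathrm{rev}_u'(p)\,\mathrm{sgn}(p^*-p)\ge c_0|p-p^*|$.

(c) The function $\Psi_u(p)=\min\{\mathrm{rev}_u'(p),\,S(p-u)-\delta_v/2\}$ satisfies $\Psi_u(p)\,\mathrm{sgn}(p^*-p)\ge c_0|p-p^*|$.

## 3 Algorithm and Basic Regret Analysis

### 3.1 A Proposed Algorithm

Fix a budget $R\in[\sqrt T,T]$, and set
$$
q=\lceil\log T\rceil,\qquad \lambda=48\log T,\qquad J=\lfloor\tfrac15\log_2T\rfloor,\qquad K_j=2^j .
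$$

**Expansion of the demand curve.** Level $j\in\{0,\dots,J\}$ divides $[-1,1]$ into $K_j$ equal cells. Let $P_I$ be the polynomial of degree less than $q$ that interpolates $S$ at the $q$ Chebyshev nodes of the cell $I$. Let $I^+$ be the parent of $I$, with $P_{I^+}=0$ at level 0.

An index $a=(I,k)$ specifies the $k$-th node $w_a$ of $I$ and its Lagrange polynomial $\Lambda_a$, which we set to zero outside $I$. Define
$$
\mu_a=\frac{S(w_a)-P_{I^+}(w_a)}{q+1}.
$$
By telescoping, $(q+1)\sum_a\mu_a\Lambda_a=P_I$ on each cell $I$ of level $J$. The Lebesgue constant bound and Markov's inequality (Rivlin, 1990) give, on a cell $I$ of level $j$,
$$
\sum_k|\Lambda_{(I,k)}|\le q,\qquad \|P'\|_I\le q^2K_j\|P\|_I\quad(\deg P<q).\tag{3.1}
$$

**Probes.** By (3.1), $\mu_a=\sum_l\psi_lS(w_l)$ with known weights satisfying $\sum_l|\psi_l|\le1$. Every node $w_l$ is within $4/K_j$ of every point of $I$. For $j\ge1$, this functional vanishes on polynomials of degree less than $q$.

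Let $\hat u_t$ be the current estimate of $u_t$. To *probe* $a$, choose $l$ with probability $|\psi_l|$, post $\mathrm{clip}(\hat u_t+w_l)$, and record $Y=\mathrm{sgn}(\psi_l)y_t$. With the remaining probability, post $\mathrm{clip}(\hat u_t+w_a)$ and record $Y=0$.

**Parameters.** A level is either *active*, and its coefficients are estimated, or *dormant*, and they are treated as zero. Activation is permanent. Put
$$
\pi_j=\begin{cases}K_j^{5/2}/\sqrt T&\text{if active},\\ RK_j^2/T&\text{if dormant},\end{cases}\qquad H_j=K_j^{1/3},\qquad \tau_j=K_j^{2/3}\log^3T+R\sqrt{K_j/T},
$$
$$
\bar N_j=K_j^{3/2}\sqrt T,\qquad N_{j,r}=\min\{\bar N_j,\,R/r^2\},\qquad \beta=C_\theta+\sqrt{(d+1)\log\big(T^3(1+TC_x^2)\big)}.
$$

---

**Algorithm 1: Pricing with unknown smoothness and unknown amplitude**

**Initialization.** Let $V$ be the identity matrix, and set $\hat\theta$ and all $\hat\mu_a,h_a,Q_j$ to zero. Level $j$ starts active if $\sqrt{K_jT}\le R$ and dormant otherwise. This ensures $\pi_j\le1$.

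In round $t$, put $\hat u_t=\mathrm{clip}(\hat\theta^\top\tilde x_t)$ and follow the first case that applies.

1. **Uniform round.** If $\beta\|\tilde x_t\|_{V^{-1}}>R^{-1/2}$, post $p_t\sim\mathrm{Unif}(0,1)$. Add $\tilde x_t\tilde x_t^\top$ to $V$, and set $\hat\theta=V^{-1}\sum y_s\tilde x_s$, summing over the uniform rounds so far.

2. **Audit round.** A request filed in round $s$ with radius $r$ is eligible if it is unfinished and $|\hat u_t-\hat u_s|\le r$. If there is an eligible request, take the oldest one among those of lowest level and probe its index. A request of length $n$ is finished after $n$ such probes. At that point, activate its level if the average of its records has absolute value at least $2\sqrt{\lambda/n}$.

3. **Regular round.**

   (i) Let $\hat S=(q+1)\sum_a\hat\mu_a\Lambda_a$, with derivative $\hat S'$ taken cell by cell, and let
   $$\hat\Psi(p)=\min\big\{\hat S(p-\hat u_t)+p\hat S'(p-\hat u_t),\ \hat S(p-\hat u_t)-\delta_v/2\big\}.$$
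   Let $p^+$ be the first point of $\{1/T,2/T,\dots,1\}$ with $\hat\Psi\le0$, or 1 if there is none. Let $p^-=p^+-1/T$, and draw $\bar p_t$ uniformly from $\{p^-,p^+\}$.

   (ii) Let $a(t,j,k)$ denote the $k$-th index of the level-$j$ cell containing $\bar p_t-\hat u_t$. Draw $(j,k)$ uniformly and put $a=a(t,j,k)$.

   (iii) If $j$ is dormant, draw $r$ uniformly from $\{1,2^{-1},\dots,2^{-J}\}$ and $U$ uniformly from $\{1,\dots,T\}$. If $n=\lfloor N_{j,r}/U\rfloor\ge1$, file a request with index $a$, radius $r$ and length $n$.

   (iv) With probability $1-\pi_j$, post $\bar p_t$. Otherwise probe $a$, obtaining a record $Y$.

   - If $j$ is active, this is an *estimation probe*. Set $\hat\mu_a$ to the average record of all estimation probes of $a$.
   - If $j$ is dormant, this is a *test probe*, say the $i$-th of $a$. Update, in this order,
   $$Q_j\leftarrow Q_j+h_aY,\qquad h_a\leftarrow\frac{(i-1)h_a+H_jY}{H_j+i},$$
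   and activate $j$ if $Q_j>\tau_j$.

---

### 3.2 Main Idea for Regret Analysis

This subsection is heuristic. At resolution $K$, the slope of an $m$-smooth curve has details of size $\delta=K^{1-m}$. Ignoring them costs $T\delta^2$, and learning them costs $\sqrt{KT}$. The seller has a budget $R$ with which to find out whether they are present.

A probe at distance $r\ge1/K$ from the optimal price costs $r^2$ and carries information $\delta^2/K^2$. The budget can be used in two ways.

*Audit a few cells.* A mechanism of amplitude $A$ cannot move later buyers farther than about $A$ from an audited cell. An audit therefore succeeds when $R\delta^2\gtrsim1+(AK)^2$.

*Pool all cells.* Each forecast $h_a$ uses mainly the latest $1/H$ fraction of its records, so $Q_j$ fluctuates by $\sqrt{KH}$. A mechanism can distort $Q_j$ by choosing when to stop visiting a cell, but the total effect is about $K/H$. With $H=K^{1/3}$, the test succeeds when $R\delta^2\gtrsim K^{2/3}$.

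Undetected details thus cost at most $T\min\{K^{2-2m},K^{2/3}/R,(1+A^2K^2)/R\}$. Maximizing over $K$ gives our rate.

## 4 Regret Results

For $m\in[2,\infty)$, define
$$
\Phi_m(R,A)=T^{\frac{2m-1}{4m-3}}+T\min\Big\{R^{-\frac{3m-3}{3m-2}},\ (A^2/R)^{\frac{m-1}m}\Big\}.
$$

### 4.1 Upper Bound for the Proposed Policy

Let $\gamma_j=K_j\max|\mu_a|$, with the maximum over indices of level $j$. Let
$$
\zeta_j=\max_{I\text{ of level }j}\ \inf_{\deg P<q}\big(K_j\|S-P\|_I+\|S'-P'\|_I\big).
$$
In a regular round $t$, the error of level $j$ is $K_j^2\sum_k(\hat\mu_{a(t,j,k)}-\mu_{a(t,j,k)})^2$, evaluated at the start of the round. Let $D_j$ and $D_j'$ be its sums over the regular rounds in which $j$ is dormant and active, respectively. Let $n_j'$ be the number of estimation probes of level $j$.

The following lemmas hold under Assumptions 2.1 and 2.2 for $T\ge C$.

**Lemma 4.1 (running test).** For every mechanism, $\mathbb ED_j=\tilde O(\sqrt{K_jT}+TK_j^{2/3}/R)$. If $T\gamma_j^2<\sqrt{K_jT}/5$, then $Q_j$ activates level $j$ with probability at most $T^{-2}$.

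**Lemma 4.2 (audits).** For amplitude at most $A$, $\mathbb ED_j=\tilde O(d^2R+\sqrt{K_jT}+TA^2K_j^2/R)$. If $T\gamma_j^2<\sqrt{K_jT}/5$, then an audit activates level $j$ with probability at most $T^{-2}$.

**Lemma 4.3 (active levels).** We have $\mathbb ED_j'+K_j^{-2}\mathbb En_j'=\tilde O\big(R+\min\{T\gamma_j^2,\sqrt{K_jT}\}\big)$.

**Lemma 4.4 (decomposition).** The regret is $\tilde O\big(d^2R+T\zeta_J^2+\sum_j\mathbb E[D_j+D_j'+K_j^{-2}n_j']\big)$.

**Theorem 4.1.** Let $\pi$ be Algorithm 1 with budget $R\in[\sqrt T,T]$. For all $m\in[2,\infty)$ and $A\in[0,1]$,
$$
\mathcal R_\pi(\mathcal F_m,A)=\tilde O\big(d^2R+\Phi_m(R,A)\big),\qquad \mathcal R_\pi(\mathcal F_\infty,A)=\tilde O(d^2R).
$$

### 4.2 Lower Bound for All Policies

Let $F_0$ have density proportional to $\exp\{-\delta_z^2/(\delta_z^2-w^2)\}$ on $(-\delta_z,\delta_z)$, one of the examples in FGY. This density is log-concave, so its virtual valuation satisfies $\phi_0'\ge1$. It is the classical bump function, whose Fourier transform is $O(e^{-c|s|^{1/2}})$.

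From here on, we take class constants that leave room around $F_0$. Specifically, $c_\phi\le1/2$, $C_x\ge2$, $C_\theta\ge1$ and $F_0\in\mathcal F_\infty$, and $L$ and each $L_m$ exceed the corresponding constant of $F_0$ by at least 1.

**The noise laws.** Choose $\theta_0$ so that $u_t$ is the first feature, and set the other features to zero. The optimal residuals under $F_0$ form a compact interval $\mathcal W=\phi_0^{-1}(-\mathcal U)\subset(-\delta_z,\delta_z)$.

Given integers $G,\kappa\ge1$, cut $\mathcal W$ into $2G$ equal blocks and keep every other one. Cut each kept block $g$ into $\kappa$ cells of length $\ell=|\mathcal W|/(2G\kappa)$, with centers $w_{g,1}<\dots<w_{g,\kappa}$.

Fix an odd $C^\infty$ function $\chi$ supported in $(-\frac12,\frac12)$ with $\chi'(0)=1$. For a small constant $\varepsilon>0$ and $\sigma\in\{\pm1\}^G$, define
$$
F_\sigma(w)=F_0(w)+\delta\ell\sum_{g,i}(\sigma_g-o_i)\,\chi\Big(\frac{w-w_{g,i}}\ell\Big),\qquad \delta=\varepsilon\ell^{m-1},\quad o_i=\frac{2i-1}\kappa-1.
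$$
Within each block, the amplitude of the oscillation is a known ramp shifted by an unknown sign.

**The mechanism.** Give $\sigma$ the uniform prior, and let $M_{g,t}$ be the posterior mean of $\sigma_g$ after $t$ rounds. It is computed from the Bernoulli likelihoods of the rounds with $p_s-u_s\in\mathcal W$, so it is a fixed function of the observed history. Draw $g_1,g_2,\dots$ independently and uniformly, and set
$$
i_t\in\arg\min_i|M_{g_t,t-1}-o_i|,\qquad u_t=-\phi_0(w_{g_t,i_t}).\tag{4.1}
$$
The same rule is used under $F_0$ and under every $F_\sigma$. Taking $u_t^\circ=-\phi_0(w_{g_t,1})$ shows that its amplitude is at most $C/G$, and is zero when $\kappa=1$.

Fix a policy. Let $\mathbb P_0$ be the law of the history under $F_0$, and $\bar{\mathbb P}$ its law under the prior. Let $\Delta_t=p_t-u_t-w_{g_t,i_t}$ be the deviation from the price that is optimal under $F_0$.

The next three lemmas hold for $\varepsilon\le\varepsilon_0$, where $\varepsilon_0>0$ is a constant. Their constants do not depend on $\varepsilon,G,\kappa$.

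**Lemma 4.5 (separation).** Every $F_\sigma$ belongs to $\mathcal F_m$. At $u=-\phi_0(w_{g,i})$, the optimal prices satisfy
$$
c\,\delta\,|\sigma_g-o_i|\le\sigma_g(p_0^*-p_\sigma^*)\le C\delta.
$$

**Lemma 4.6 (concealment).** We have $\mathrm{KL}(\mathbb P_0\,\|\,\bar{\mathbb P})\le C\delta^2\kappa^{-2}\,\mathbb E_0\sum_t\Delta_t^2$.

**Lemma 4.7 (cost of not learning).** There is $c_1>0$ such that, if $\bar{\mathbb P}(\sum_t\Delta_t^2\le c_1G/\delta^2)\ge\frac12$, then the regret averaged over $\sigma$ is at least $cT\delta^2$.

The factor $\kappa^{-2}$ in Lemma 4.6 is the gain from letting the features depend on sales.

**Theorem 4.2.** Let $m\in[2,\infty)$, $A\in[0,1]$ and $R\ge1$. Every policy with $\mathcal R_\pi(\{F_0\},A)\le R$ satisfies
$$
\mathcal R_\pi(\mathcal F_m,A)\ge c\,\Phi_m(R,A).
$$

### 4.3 The Attainable Rates

Fix $d$ and let $A=T^{-\eta}$ with $\eta\ge0$. Put $\nu^*(m)=\frac{2m-1}{4m-3}$ and $\nu^*(\infty)=\frac12$. For $\rho\in[\frac12,1]$, define
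$$
\nu_\rho(m)=\max\Big\{\rho,\ \nu^*(m),\ \min\Big\{1-\rho\,\frac{3m-3}{3m-2},\ 1-(\rho+2\eta)\frac{m-1}m\Big\}\Big\}.
$$

**Corollary 4.1.**

(a) For a function $\nu:[2,\infty)\to[0,1]$, some policy has $\mathcal R_\pi(\mathcal F_m,A)\le T^{\nu(m)+o(1)}$ for every $m$ if and only if $\nu\ge\nu_\rho$ for some $\rho\in[\frac12,1]$.

(b) Let $2\le m_1<m_2\le\infty$. Some policy has $\mathcal R_\pi(\mathcal F_m,A)=\tilde O_d(T^{\nu^*(m)})$ for every $m\in[m_1,m_2]$ if and only if
$$
m_2\le3m_1-\frac32\qquad\text{or}\qquad 4\eta\ge\frac3{4m_1-3}-\frac1{4m_2-3}.
$$

For example, the simulations of FGY use $m\in\{2,4,6\}$. With unrestricted features, one policy can be rate optimal for both $m=2$ and $m=4$, but none can be for both $m=2$ and $m=6$.

### 4.4 Policies That Learn Only from Uniform Prices

We say that a policy *learns only from uniform prices* if it designates some rounds, possibly adaptively, in which it draws $p_t\sim\mathrm{Unif}(0,1)$, and it never uses the sales of other rounds. The policies analyzed by FGY have this form, and so does their cross-validated version. A standard two-point argument gives the following.

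**Proposition 4.1.** Let $m\in[2,\infty)$ and $R\ge1$. If such a policy has $\mathcal R_\pi(\{F_0\},0)\le R$, then $\mathcal R_\pi(\mathcal F_m,0)\ge cTR^{-\frac{2m-2}{2m+1}}$. The bound already holds with i.i.d. features.

Since $F_0\in\mathcal F_m$, these policies have worst-case regret $\Omega(T^{\frac{2m+1}{4m-1}})$. This makes precise a remark of FGY on explore-then-commit policies. Moreover, if one of them attains the FGY rate at some $m'>m$, it misses the FGY rate at $m$ by a power of $T$.

## 5 Discussion

1. **[Known smoothness]** With $R=T^{\nu^*(m)}$, Theorem 4.1 gives regret $\tilde O_d(T^{\nu^*(m)})$ even for $A=1$. Dependence on sales changes the exponent only when the smoothness is unknown.

2. **[Strength of the lower bound]** Theorem 4.2 applies to a seller who knows $\theta_0$ and the rule (4.1). That rule uses no information about the true noise law beyond the public history. Its features are small perturbations of an i.i.d. sequence.

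3. **[Unknown horizon]** Restart Algorithm 1 on episodes of doubling length $T'$, with budget $(T')^\rho$. For fixed $A$, each term of the bound is nondecreasing in $T'$. Theorem 4.1 therefore holds with $R=T^\rho$ without knowledge of $T$.

4. **[Limitations]** We do not claim that the logarithmic factors or the factor $d^2$ are optimal. For known $m$ and exogenous features, Y. Fan et al. (2026) have a better dependence on $d$. As usual in minimax bounds, our hard instances depend on $T$.

## 6 Conclusion

We have found all regret exponents attainable without knowledge of the smoothness in the model of FGY, for every strength of feedback from sales to features. Adaptation is free under weak feedback. Under unrestricted feedback it is free exactly within the windows $[m,3m-3/2]$. The corresponding frontiers for delayed feedback and for $m<2$ remain open.

## Appendix A. Preliminaries

### A.1 Proof of Lemma 2.1

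We have $\mathrm{rev}_u(0)=\mathrm{rev}_u(1)=0$ and $\mathrm{rev}_u(\delta_v)=\delta_v$. Hence any maximizer $p^*$ is interior, with $p^*\ge\delta_v$ and $S(w^*)\ge\delta_v$, where $w^*=p^*-u$. Stationarity gives $f(w^*)=S(w^*)/p^*>0$ and $\phi(w^*)=-u$. Uniqueness and the Lipschitz property follow from $\phi'\ge c_\phi$.

(b) Let $w=p-u$ with $S(w)\ge\delta_v/4$. If $f(w)=0$, then $w\le-\delta_z<w^*$ and $\mathrm{rev}_u'(p)=1$. Otherwise
$$
\mathrm{rev}_u'(p)=S(w)-pf(w)=f(w)\{\phi(w^*)-\phi(w)\},
$$
which has the claimed sign. If $f(w)\le\delta_v/8$, the middle expression is at least $\delta_v/8$. If not, the last expression has absolute value at least $\delta_vc_\phi|p-p^*|/8$.

(a) The identity $\mathrm{rev}_u''=-2f-pf'$ gives the upper bounds. If $S(w)\ge\delta_v/4$, the lower bound follows by integrating (b). Otherwise the revenue gap is at least $3\delta_v/4$.

(c) For $p\le p^*$, use (b) and $S(w)\ge\delta_v$. For $p>p^*$, either (b) applies or $\Psi_u(p)\le-\delta_v/4$. ∎

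### A.2 Approximation

For $j\ge1$, the functional $\mu_a$ has total weight at most 1 and vanishes on polynomials of degree less than $q$. Thus $\gamma_j\le2\zeta_{j-1}$. Also $\gamma_0\le1$. Taylor expansion at the midpoints of the cells gives, for $F\in\mathcal F_m$ and $q\ge m$,
$$
\zeta_j+\gamma_j\le CK_j^{1-m}.\tag{A.1}
$$
Assumption 2.2 alone gives (A.1) with $m=2$.

For $F\in\mathcal F_\infty$, Fourier inversion gives
$$
\|S^{(q)}\|_\infty\le D_\phi\int|s|^{q-1}e^{-d_\phi|s|^\alpha}ds\le(Cq^{1/\alpha})^q.
$$
Hence $\zeta_j\le2K_j(Cq^{1/\alpha}/K_j)^q$. Since $e^{-q}\le1/T$ and $K_j\le T^{1/5}$,
$$
\zeta_j+\gamma_j\le CT^{-4/5}\qquad\text{whenever }K_j\ge C'q^{1/\alpha}.\tag{A.2}
$$

Finally, for any polynomial $P$ of degree less than $q$, $S-P_I$ equals $S-P$ minus the interpolant of $S-P$. Applying (3.1) at $w=\bar p_t-\hat u_t$ gives
$$
|\hat S(w)-S(w)|+|\hat S'(w)-S'(w)|\le4q^3\zeta_J+4q^4\sum_{j,k}K_j|\hat\mu_{a(t,j,k)}-\mu_{a(t,j,k)}|.\tag{A.3}
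$$

### A.3 The Good Event

We use Theorems 1 and 2 of Abbasi-Yadkori et al. (2011) in the following forms. Suppose the noise terms $\xi_s$ are conditionally centered and 1-sub-Gaussian and the design is predictable. Each statement holds at all times simultaneously, with probability at least $1-\epsilon$.

- For scalars $X_s$, $(\sum_{s\le n}X_s\xi_s)^2\le B_n\log(B_n/\epsilon^2)$, where $B_n=1+\sum_{s\le n}X_s^2$.
- The ridge estimator with unit penalty and at most $T$ observations satisfies $\|\hat\theta-\theta_0\|_V\le C_\theta+\sqrt{(d+1)\log((1+TC_x^2)/\epsilon)}$.

**Uniform rounds.** In these rounds $y_t$ has conditional mean $u_t$, so the second statement applies. Each uniform round multiplies $\det V$ by at least $1+(R\beta^2)^{-1}$, and $\det V\le(1+TC_x^2)^{d+1}$. The number of uniform rounds is therefore at most
$$
N_0:=2R\beta^2(d+1)\log(1+TC_x^2)=\tilde O(d^2R).
$$

**Records.** Clipping does not change a sale, because $v_t\in(0,1)$. A probe of $a$ therefore has conditional mean $\sum_l\psi_lS(w_l+e_t)$, where $e_t=\hat u_t-u_t$. Write its record as
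$$
Y=\mu_a+b+\xi,
$$
where the bias $b$ is predictable and $\xi$ is conditionally centered. Since $|Y|\le1$, $\xi$ is conditionally 1-sub-Gaussian.

The function $S(\cdot+e_t)-S$ is bounded by $L|e_t|$ and is $L|e_t|$-Lipschitz. The weights sum to zero for $j\ge1$. Consequently, at every level,
$$
|b|\le4L|e_t|/K_j.\tag{A.4}
$$

**Forecasts.** Fix a level and write $H=H_j$. After $k\ge1$ test probes of $a$, the forecast is $h_a=\sum_{i\le k}\varpi_{k,i}Y_i$, with deterministic nonnegative weights. Induction on $k$ gives
$$
\sum_i\varpi_{k,i}=\frac H{H+1},\qquad \max_i\varpi_{k,i}\le\frac H{H+k}.\tag{A.5}
$$
Let $\xi_{a,i}$ be the noise in the $i$-th test probe of $a$. Put $Z_{a,k}=\sum_{i\le k}\varpi_{k,i}\xi_{a,i}$ and $Z_{a,0}=0$. The update rule gives
$$
(H+k)Z_{a,k}-(H+k-1)Z_{a,k-1}=H(\xi_{a,k}-Z_{a,k-1}).
$$
Summing this identity yields
$$
\sum_{i\le k}Z_{a,i-1}=\sum_{i\le k}\xi_{a,i}-(1+k/H)Z_{a,k}.\tag{A.6}
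$$

Let $\mathcal E$ be the event that all of the following hold.

- **(E1)** $|e_t|\le R^{-1/2}$ in every non-uniform round.
- **(E2)** Each level $j$ has at most $2RK_j^2$ test probes, and its requests have total length at most $\lambda\bar N_j$.
- **(E3)** The noise terms of each finished request of length $n$ sum to at most $\frac12\sqrt{\lambda n}$ in absolute value. Those of the first $k$ estimation probes of any index sum to at most $\sqrt{\lambda k}$ in absolute value.
- **(E4)** $|Z_{a,k}|\le\sqrt{\lambda H_j/(H_j+k)}$ for every index $a$ of level $j$ and every $k$ that is reached.
- **(E5)** Along the test probes of each level, $|\sum_{s\le n}X_s\xi_s|\le\sqrt{\lambda(1+\sum_{s\le n}X_s^2)}$ for all $n$. This holds both when $X_s$ is the probed coefficient and when it is the forecast used.

The cited theorems give (E1) with $\epsilon=T^{-3}$ and (E5) with $\epsilon=T^{-4}$. Azuma–Hoeffding, (A.5) and a union bound give (E3) and (E4).

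For the first part of (E2), Chernoff's bound gives failure probability at most $e^{-\sqrt T/3}$ per level. For the second part, the length requested at level $j$ in one round, divided by $\bar N_j$, lies in $[0,1]$ and has conditional mean at most $(1+\log T)/T$. The sum of these ratios exceeds $\lambda$ with probability at most $e^{2(1+\log T)-\lambda}$.

Altogether, $\mathbb P(\mathcal E^c)\le T^{-2}$ for $T\ge C$.

## Appendix B. Proof of the Upper Bound

In B.1–B.3 we fix $j$ and write $K=K_j$, $H=H_j$ and $\tau=\tau_j$. On $\mathcal E$, (A.4) bounds every bias at this level by $\bar b=4L/(K\sqrt R)$. In B.1 and B.2 we may assume that the level starts dormant.

### B.1 Proof of Lemma 4.1

Work on $\mathcal E$ and consider the first $n$ test probes. Let $a_s$ be their indices, $h_s$ the forecasts used, and $k_a$ the number of these probes with index $a$. Put
$$
\Sigma=\sum_{s\le n}\mu_{a_s}^2,\qquad Q=\sum_{s\le n}h_sY_s.
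$$
By (E2), $n\bar b^2\le32L^2$. The level has $qK$ indices, so $\sum_a\mu_a^2\le Cq$ by (A.1).

By (A.5) and (E4),
$$
\sum_sh_s^2\le3\Big(\Sigma+n\bar b^2+qK\sum_{k\le T}\frac{\lambda H}{H+k}\Big)\le3\Sigma+CK^{4/3}\log^3T.
$$
Cauchy–Schwarz and (E5) then give
$$
\Big|Q-\sum_sh_s\mu_{a_s}\Big|\le C\sqrt{\log T}\,\big(\Sigma+K^{4/3}\log^3T\big)^{1/2}.
$$

Next split each forecast into signal, bias and noise. The first forecast of each index is zero. By (A.5) and (A.6),
$$
\sum_sh_s\mu_{a_s}=\frac H{H+1}\Big(\Sigma-\sum_{a:\,k_a\ge1}\mu_a^2\Big)+B+\sum_s\mu_{a_s}\xi_s-\sum_a\mu_a\Big(1+\frac{k_a}H\Big)Z_{a,k_a},
$$
where the bias term satisfies $|B|\le(n\bar b^2\Sigma)^{1/2}$. By (E5), the third term is at most $\sqrt{\lambda(1+\Sigma)}$ in absolute value. By (E4) and Cauchy–Schwarz, the last term is at most
$$
\sum_a|\mu_a|\sqrt{\lambda(1+k_a/H)}\le\sqrt{\lambda qK(Cq+\Sigma/H)}
$$
in absolute value. This holds however the counts $k_a$ depend on the records.

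Since $H=K^{1/3}$, the arithmetic–geometric mean inequality gives
$$
\Big|Q-\frac H{H+1}\Sigma\Big|\le\frac\Sigma4+CK^{2/3}\log^2T\le\frac\Sigma4+\frac\tau2 .
$$
As $H\ge1$, we obtain, for every $n$,
$$
\Sigma/4-\tau/2\le Q\le5\Sigma/4+\tau/2.
$$

Before the last test probe we have $Q\le\tau$. So the final value of $\Sigma$ is at most $6\tau+1$ on $\mathcal E$, and it is always at most $T$.

In a regular round with $j$ dormant, given the past and $\bar p_t$, each $a(t,j,k)$ is probed with probability $RK^2/(Tq(J+1))$. Therefore
$$
\mathbb ED_j=q(J+1)\frac TR\,\mathbb E\Sigma_{\rm final}=\tilde O(T\tau/R),
$$
which is the first claim.

If $Q>\tau$ on $\mathcal E$, then $2\tau/5\le\Sigma\le2R\gamma_j^2$ by (E2). This forces $T\gamma_j^2\ge\sqrt{KT}/5$, which proves the second claim. ∎

### B.2 Proof of Lemma 4.2

**Step I: accuracy of an audit.** A request has length $n\le\bar N_j$, so $n\bar b^2\le16L^2\le\lambda/4$. On $\mathcal E$, its average record is therefore within $\sqrt{\lambda/n}$ of $\mu_a$.

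If it activates the level, then $\mu_a^2\ge\lambda/\bar N_j$, and hence $T\gamma_j^2\ge\sqrt{KT}$. This proves the second claim.

Conversely, put $n_a=\lceil9\lambda/\mu_a^2\rceil\le10\lambda/\mu_a^2$, with $n_a=\infty$ if $\mu_a=0$. On $\mathcal E$, the level is active once a request of length at least $n_a$ has finished.

**Step II: requests finish.** Condition on $\omega$. Divide $[0,1]$ into $K$ equal intervals, and call two rounds *related* if their values of $u^\circ$ lie in the same interval. Let $r$ be the smallest available radius that is at least $\min\{1,2A+3/K\}$. Then $r\le4A+6/K$. Because $R^{-1/2}\le1/K$, related non-uniform rounds satisfy $|\hat u_t-\hat u_s|\le r$ on $\mathcal E$.

Let $W=\lceil N_0+2\lambda\bar N_j\rceil+1$. Let $\mathcal S_t$ be the set of rounds $s<t$ for which at least $W$ rounds related to $s$ lie strictly between $s$ and $t$. This set is deterministic given $\omega$, and it omits at most $KW+1$ of the rounds $1,\dots,t$.

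On $\mathcal E$, a request of level $j$ and radius $r$ filed at $s\in\mathcal S_t$ finishes before round $t$. Otherwise each of those $W$ rounds would be uniform or would serve a request of level at most $j$. By (E2), the number of such rounds is at most $N_0+\lambda\sum_{i\le j}\bar N_i<W$.

**Step III: a long enough request is filed.** Put $N=N_{j,r}\le T$. Call a request *decisive* if it has level $j$, radius $r$ and length at least $n_a$. If $n_a\le N$, then
$$
\mathbb P(\lfloor N/U\rfloor\ge n_a)=\frac{\lfloor N/n_a\rfloor}T\ge\frac{N\mu_a^2}{20\lambda T}.
$$
If $n_a>N$, then $\mu_a^2\le10\lambda/N$.

Let $\Pi_s$ be the probability that round $s$ files a decisive request, given the past and $\bar p_s$, with $\Pi_s=0$ outside regular rounds. In each regular round with $j$ dormant, the two cases give
$$
\sum_k\mu_{a(s,j,k)}^2\le\frac{10q\lambda}N+\frac{20q(J+1)^2\lambda T}N\,\Pi_s.\tag{B.1}
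$$

Fix $t$. The indicator that no round of $\mathcal S_t$ has yet filed a decisive request, multiplied by the exponential of the running sum of $\Pi_s$ over $\mathcal S_t$, is a supermartingale. A union bound gives the following for all $t$, outside an event of probability $Te^{-\lambda}$: either some round of $\mathcal S_t$ files a decisive request, or $\sum_{s\in\mathcal S_t}\Pi_s<\lambda$.

Now let $t$ be the last round at whose start the level is dormant. On $\mathcal E$, Steps I and II exclude the first alternative. Sum (B.1) over the regular rounds in $\mathcal S_t$. Each remaining round contributes at most $q\gamma_j^2\le Cq/K^2$ to $D_j$. Hence
$$
D_j=\tilde O\Big(\frac{TK^2}N+\frac WK\Big)=\tilde O\Big(\sqrt{KT}+\frac{T(A^2K^2+1)}R+d^2R\Big).
$$
Finally, $T/R\le R$, and the exceptional events contribute $O(1)$ in expectation because $D_j\le CqT$. ∎

### B.3 Proof of Lemma 4.3

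Let $\pi_j=K^{5/2}/\sqrt T$. Then $K^{-2}\mathbb En_j'\le T\pi_j/K^2=\sqrt{KT}$.

On $\mathcal E$, after $k\ge1$ estimation probes of $a$ we have $|\hat\mu_a-\mu_a|\le\bar b+\sqrt{\lambda/k}$. Before the first one, the error is at most 1. The squared errors just before the estimation probes therefore sum to at most $CqK\log^2T+2n_j'\bar b^2$ on $\mathcal E$, and to at most $4T$ always.

As in B.1, $\mathbb ED_j'$ is the expectation of this sum multiplied by $q(J+1)K^2/\pi_j$. This gives
$$
\mathbb ED_j'=\tilde O(\sqrt{KT}+T/R)=\tilde O(\sqrt{KT}).
$$

The lemma follows if $\sqrt{KT}\le R$ or $T\gamma_j^2\ge\sqrt{KT}/5$. In the remaining case, Lemmas 4.1 and 4.2 show that the level is activated with probability at most $2T^{-2}$. Since $D_j'+n_j'\le CqTK^2$, both expectations are then $O(1)$. ∎

### B.4 Proof of Lemma 4.4

Let $p_t^*$ be the optimal price in round $t$, and let $\mathcal D=\mathbb E\sum_{t\text{ regular}}(\bar p_t-p_t^*)^2$.

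If $p^+<p_t^*$, then $\hat\Psi(p^+)\le0$. If $p^->p_t^*$, then $\hat\Psi(p^-)>0$. By Lemma 2.1(c), both candidates are within
$$
\frac1T+\frac1{c_0}\max_\pm|\hat\Psi(p^\pm)-\Psi_{u_t}(p^\pm)|
$$
of $p_t^*$. Moreover, $|\hat\Psi(\bar p_t)-\Psi_{u_t}(\bar p_t)|$ is at most $2L|e_t|$ plus the left side of (A.3). Each candidate is selected with probability $1/2$, so Cauchy–Schwarz gives
$$
\mathcal D=\tilde O\Big(T/R+T\zeta_J^2+\sum_j\mathbb E[D_j+D_j']\Big).
$$
We now apply Lemma 2.1(a) to each type of round.

*Uniform rounds* cost at most $N_0$ in total.

*Regular rounds* post $\bar p_t$ or, for a probe of level $j$, a price within $4/K_j$ of it. The expected number of test probes of level $j$ is at most $RK_j^2$. These rounds therefore cost at most $C\mathcal D+C\sum_j(R+K_j^{-2}\mathbb En_j')$.

*Audit rounds* serve a request filed in some round $s$, with some level $j$ and radius $r$. The posted price is within $r+4/K_j$ of $\bar p_s$. On $\mathcal E$, we also have $|p_t^*-p_s^*|\le C(r+1/K_j)$. Each such round thus costs at most
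$$
C\{r^2+K_j^{-2}+(\bar p_s-p_s^*)^2\}.
$$
Given the past, $\bar p_s$, $j$ and $r$, the expected length of the request is at most $N_{j,r}(1+\log T)/T$. We have $N_{j,r}r^2\le R$, $N_{j,r}/K_j^2\le R$ and $N_{j,r}\le T$. Summing over $s$ bounds the audit cost by $\tilde O(R+\mathcal D)$. The event $\mathcal E^c$ adds at most $1/T$. ∎

### B.5 Proof of Theorem 4.1

For bounded $T$ there is nothing to prove. Combine Lemmas 4.1–4.3 with the trivial bound $D_j\le qT\gamma_j^2$. Up to logarithms, level $j$ contributes to Lemma 4.4 at most
$$
d^2R+\min\{T\gamma_j^2,\sqrt{K_jT}\}+T\min\{\gamma_j^2,\ K_j^{2/3}/R,\ A^2K_j^2/R\}.\tag{B.2}
$$

For $F\in\mathcal F_m$, insert (A.1). Bounding each minimum by a weighted geometric mean gives
$$
\min\{TK^{2-2m},\sqrt{KT}\}\le T^{\frac{2m-1}{4m-3}},
$$
$$
\min\{K^{2-2m},K^{2/3}/R\}\le R^{-\frac{3m-3}{3m-2}},\qquad \min\{K^{2-2m},A^2K^2/R\}\le(A^2/R)^{\frac{m-1}m}.
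$$
Also $T\zeta_J^2\le CT^{1-(2m-2)/5}\le CT^{\frac{2m-1}{4m-3}}$, because $4m-3\ge5$. This proves the first bound.

For $F\in\mathcal F_\infty$, the levels with $K_j<C'q^{1/\alpha}$ contribute $\tilde O(d^2R)$ to (B.2). By (A.2), $T\gamma_j^2=O(1)$ at the other levels and $T\zeta_J^2=O(1)$. This proves the second bound. ∎

## Appendix C. Proof of the Lower Bounds

### C.1 Proof of Lemma 4.5

The summands in $F_\sigma-F_0$ have disjoint supports. Hence
$$
\|(F_\sigma-F_0)^{(k)}\|_\infty\le C\varepsilon\ell^{m-k}\qquad(0\le k\le\lceil m\rceil).
$$
For $k=\lceil m\rceil-1$, an increment of this derivative over a distance $x$ is at most
$$
C\varepsilon\min\{\ell^{m-k},\ell^{m-k-1}x\}\le C\varepsilon x^{m-k}.
$$

The perturbation is supported in $\mathcal W$, where $f_0$, $F_0$ and $1-F_0$ are bounded below. Its $C^2$ norm is at most $C\varepsilon$. For small $\varepsilon$, $F_\sigma$ is thus a c.d.f. with the required support and derivative bounds, and it is bounded away from 0 and 1 on $\mathcal W$. The identity $\phi'=2+Sf'/f^2$ gives $\phi_\sigma'\ge1/2$. The mean remains zero because $\int\chi=0$. So $F_\sigma\in\mathcal F_m$.

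At $w_{g,i}$ we have $F_\sigma=F_0$ and $f_\sigma=f_0+\delta(\sigma_g-o_i)$. Under $F_\sigma$, therefore,
$$
\mathrm{rev}_u'(p_0^*)=-p_0^*\,\delta(\sigma_g-o_i).
$$
Here $p_0^*\ge\delta_v$, the sale probability at $p_0^*$ is at least $\delta_v$, and $|o_i|<1$. Lemma 2.1(b) gives the sign of $p_0^*-p_\sigma^*$ and the upper bound. The inequality $|\mathrm{rev}_u''|\le3L$ gives the lower bound. ∎

### C.2 Proof of Lemma 4.6

Given the past, the feature and the price have the same conditional law under every noise distribution. They carry no further information about $\sigma$. Put $w_t=p_t-u_t$. Under $\bar{\mathbb P}$, the conditional probability of no sale is $F_0(w_t)+B_t$, where
$$
B_t=\delta\ell\sum_{g,i}(M_{g,t-1}-o_i)\,\chi\Big(\frac{w_t-w_{g,i}}\ell\Big).
$$
We claim that, whatever price is posted,
$$
|B_t|\le C\delta|\Delta_t|/\kappa.\tag{C.1}
$$

The points $o_i$ have spacing $2/\kappa$, and (4.1) ensures $|M_{g_t,t-1}-o_{i_t}|\le1/\kappa$. If $w_t$ lies in no kept block, then $B_t=0$. Otherwise let $w_t$ lie in the cell $(g,i)$.

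- If $(g,i)=(g_t,i_t)$, use $|\chi(\Delta_t/\ell)|\le C|\Delta_t|/\ell$.
- If $g=g_t$ and $i\ne i_t$, then $|\Delta_t|\ge|i-i_t|\ell/2$. Thus $|M_{g,t-1}-o_i|\le3|i-i_t|/\kappa\le6|\Delta_t|/(\kappa\ell)$.
- If $g\ne g_t$, a discarded block lies in between, so $|\Delta_t|\ge\kappa\ell$. Thus $|M_{g,t-1}-o_i|\le2\le2|\Delta_t|/(\kappa\ell)$.

This proves (C.1). When $B_t\ne0$, both Bernoulli parameters are bounded away from 0 and 1, so their divergence is at most $CB_t^2$. The chain rule completes the proof. ∎

### C.3 Proof of Lemma 4.7

Each likelihood factor involves at most one sign. The posterior is therefore a product measure, and round $t$ changes at most one of its means. For that block $g$, let $l_\pm$ be the probability of the observed outcome when $\sigma_g=\pm1$, and let $\bar l\ge c$ be its predictive probability. Bayes' formula gives
$$
M_{g,t}-M_{g,t-1}=(1-M_{g,t-1}^2)\,\frac{l_+-l_-}{2\bar l}.
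$$
Every $F_\sigma-F_0$ is $C\delta$-Lipschitz and vanishes at $w_{g_t,i_t}$. It follows that
$$
\sum_g(M_{g,t}-M_{g,t-1})^2\le C\delta^2\Delta_t^2.
$$

Let $E_t=\{\sum_{s\le t}\Delta_s^2\le c_1G/\delta^2\}$. This event is determined before $y_t$ is observed. So the processes
$$
\tilde M_{g,t}=\sum_{s\le t}\mathbf 1_{E_s}(M_{g,s}-M_{g,s-1})
$$
are $\bar{\mathbb P}$-martingales, and $\bar{\mathbb E}\sum_g\tilde M_{g,t}^2\le Cc_1G$. They coincide with $M_{g,t}$ on $E_T$, which has probability at least $1/2$. Choosing $c_1$ small gives
$$
\bar{\mathbb E}\,\frac1G\sum_gM_{g,t}^2\le\frac12+Cc_1\le\frac34\qquad\text{for all }t.\tag{C.2}
$$

By Lemma 4.5, the optimal price in round $t$ is at most $p_0^*-c\delta(1-o_{i_t})$ if $\sigma_{g_t}=1$. It is at least $p_0^*+c\delta(1+o_{i_t})$ if $\sigma_{g_t}=-1$. These bounds are $2c\delta$ apart and do not involve the other signs. Any posted price is thus at least $c\delta$ from optimal for one value of $\sigma_{g_t}$.

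Each value has posterior probability at least $(1-M_{g_t,t-1}^2)/4$. Since $g_t$ is uniform and independent of the past, (C.2) and Lemma 2.1(a) give averaged regret at least $c\delta^2$ in every round. ∎

### C.4 Proof of Theorem 4.2

It suffices to prove the bound for each term of $\Phi_m$ separately.

**Step I: the second term.** We may assume $A>0$. Put
$$
K=\max\big\{R^{\frac3{6m-4}},\ (R/A^2)^{\frac1{2m}}\big\}\ge1,\qquad \kappa_0=\min\{K^{1/3},AK\}.
$$
The second term of $\Phi_m$ equals $TK^{2-2m}$, and $RK^{2-2m}\le\kappa_0^2$.

Take $\kappa=\lceil\kappa_0\rceil$ and $G=\lceil C_0K/\kappa\rceil$, with a constant $C_0\ge2$. Since $\kappa\le2K^{1/3}$, we have $G\ge K^{2/3}\ge\kappa_0^2$ and $K\le G\kappa\le(C_0+2)K$. In particular, $c/K\le\ell\le1/K$, and
$$
R\delta^2\le\varepsilon^2\min\{G,\kappa^2\}.\tag{C.3}
$$

If $\kappa=1$, the mechanism has amplitude zero. Otherwise $\kappa\le2AK$, so $G\ge C_0/(2A)$, and the amplitude is at most $A$ when $C_0$ is large.

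The hypothesis and Lemma 2.1(a) now give $\mathbb E_0\sum_t\Delta_t^2\le CR$. Markov's inequality, Pinsker's inequality, Lemma 4.6 and (C.3) yield
$$
\bar{\mathbb P}\Big(\sum_t\Delta_t^2>\frac{c_1G}{\delta^2}\Big)\le\frac{CR\delta^2}{c_1G}+\Big(\frac{CR\delta^2}{\kappa^2}\Big)^{1/2}\le\frac{C\varepsilon^2}{c_1}+C\varepsilon\le\frac12
$$
for a small constant $\varepsilon$. By Lemma 4.7, some $F_\sigma$ has regret at least $cT\delta^2\ge c'TK^{2-2m}$.

**Step II: the first term.** This rate is due to Y. Fan et al. (2026). We derive it for our class for completeness. Take $\kappa=1$ and $G=\lceil T^{1/(4m-3)}\rceil$. The features are then i.i.d., and $T\delta^4\le\varepsilon^4G$.

If the hypothesis of Lemma 4.7 holds, the averaged regret is at least $cT\delta^2$. If it fails, then
$$
\bar{\mathbb E}\sum_t\Delta_t^2\ge\frac{c_1G}{2\delta^2}\ge\frac{c_1T\delta^2}{2\varepsilon^4}.
$$
Lemma 4.5 gives $(p_t-p_\sigma^*)^2\ge\Delta_t^2/2-C\delta^2$. For small $\varepsilon$, the averaged regret is again at least $cT\delta^2$. This has order $T^{\frac{2m-1}{4m-3}}$. ∎

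### C.5 Proof of Corollary 4.1

(a) Sufficiency is Theorem 4.1 with $R=T^\rho$. For necessity, put $\rho=\inf_m\nu(m)$. The first term in Theorem 4.2 gives $\rho\ge1/2$. Since $F_0$ lies in every $\mathcal F_m$, Theorem 4.2 applies with $R=T^{\rho'}$ for each $\rho'>\rho$ and all large $T$. Letting $\rho'\downarrow\rho$ gives $\nu\ge\nu_\rho$.

(b) Put $\rho=\nu^*(m_2)=\frac12+\frac1{2(4m_2-3)}$. The exponent of $\Phi_m(T^\rho,A)$ equals $\nu^*(m)$ exactly when
$$
\rho\ge\frac12+\frac1{6(4m-3)}\qquad\text{or}\qquad\rho+2\eta\ge\frac12+\frac3{2(4m-3)}.
$$
At $m=m_1$ these are the stated conditions, and both become weaker as $m$ increases. If one holds, apply Theorem 4.1 with $R=T^\rho$. If neither holds, a policy attaining the rate at $m_2$ has regret $\tilde O_d(T^\rho)$ under $F_0$. Theorem 4.2 then forces an exponent greater than $\nu^*(m_1)$ on $\mathcal F_{m_1}$. ∎

### C.6 Proof of Proposition 4.1

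Let $w_0$ be the midpoint of $\mathcal W$ and $\bar u=-\phi_0(w_0)$. Let $u_t$ be i.i.d. uniform on $\{\bar u,\min\mathcal U\}$. Put
$$
F_\pm(w)=F_0(w)\pm\delta\ell\,\chi\Big(\frac{w-w_0}\ell\Big),\qquad \ell=|\mathcal W|R^{-\frac1{2m+1}},\quad\delta=\varepsilon\ell^{m-1}.
$$
As in C.1, $F_\pm\in\mathcal F_m$, and at $\bar u$ the optimal prices satisfy $p_+^*\le p_0^*-c\delta$ and $p_-^*\ge p_0^*+c\delta$.

Under $F_0$, each uniform round has conditional expected regret at least $c$. The expected number of uniform rounds is therefore at most $CR$.

Consider the history with the sales of the other rounds deleted, which the policy does not use. For its laws, the chain rule gives
$$
\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_\pm)\le CR\int(F_\pm-F_0)^2\le CR\delta^2\ell^3\le C\varepsilon^2.
$$
For small $\varepsilon$, $\mathbb P_+$ and $\mathbb P_-$ are within $1/4$ in total variation. Hence, for every $t$,
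$$
\mathbb P_+(u_t=\bar u,\ p_t\ge p_0^*)+\mathbb P_-(u_t=\bar u,\ p_t<p_0^*)\ge\tfrac14.
$$
By Lemma 2.1(a), the regrets under $F_+$ and $F_-$ sum to at least $cT\delta^2$, which is the claimed order. ∎

## References

Abbasi-Yadkori, Y., Pál, D. and Szepesvári, C. (2011). Improved algorithms for linear stochastic bandits. *NeurIPS*.

Auer, P., Gajane, P. and Ortner, R. (2019). Adaptively tracking the best bandit arm with an unknown number of distribution changes. *COLT*.

Chai, J., Duan, Y., Fan, J. and Wang, K. (2026). Optimal semiparametric dynamic pricing with feature diversity. arXiv:2605.04207.

Fan, J., Guo, Y. and Yu, M. (2024). Policy optimization using semiparametric models for dynamic pricing. *Journal of the American Statistical Association*. arXiv:2109.06368.

Fan, Y., Han, Y., Lv, J., Xu, X. and Zhou, Z. (2026). Harnessing unimodality in semiparametric contextual pricing via oracle price map learning. arXiv:2605.15411.

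Foster, D. J., Krishnamurthy, A. and Luo, H. (2019). Model selection for contextual bandits. *NeurIPS*.

Gong, X., Zhang, Z., Miao, Z. and Zhang, J. (2026). Minimax-optimal semiparametric contextual dynamic pricing with multimodal revenue. arXiv:2608.03142.

Gur, Y., Momeni, A. and Wager, S. (2022). Smoothness-adaptive contextual bandits. *Operations Research*.

Hadiji, H. (2019). Polynomial cost of adaptation for X-armed bandits. *NeurIPS*.

Hall, P., Kerkyacharian, G. and Picard, D. (1998). Block threshold rules for curve estimation using kernel and wavelet methods. *Annals of Statistics*.

Ingster, Y. I. and Suslina, I. A. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer.

Javanmard, A. and Nazerzadeh, H. (2019). Dynamic pricing in high-dimensions. *Journal of Machine Learning Research*.

Jin, C., Allen-Zhu, Z., Bubeck, S. and Jordan, M. I. (2018). Is Q-learning provably efficient? *NeurIPS*.

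Locatelli, A. and Carpentier, A. (2018). Adaptivity to smoothness in X-armed bandits. *COLT*.

Marinov, T. and Zimmert, J. (2021). The Pareto frontier of model selection for general contextual bandits. *NeurIPS*.

Rivlin, T. J. (1990). *Chebyshev Polynomials*, 2nd ed. Wiley.

Robins, J. and van der Vaart, A. (2006). Adaptive nonparametric confidence sets. *Annals of Statistics*.

Shekhar, S. and Ramdas, A. (2024). Nonparametric two-sample testing by betting. *IEEE Transactions on Information Theory*.

Tullii, M., Gaucher, S., Merlis, N. and Perchet, V. (2024). Improved algorithms for contextual dynamic pricing. *NeurIPS*.

Wang, Y. and Chen, B. (2025). Tight regret bounds in contextual pricing with semi-parametric demand learning. Working paper.

Ye, Z. and Jiang, H. (2024). Smoothness-adaptive dynamic pricing with nonparametric demand learning. *AISTATS*. arXiv:2310.07558.
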